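# On the level of the depth based permutation test of heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chowdhury and Chaudhuri test for heteroscedasticity by comparing the diameters of depth based central regions across nearest neighbor samples. They calibrate the test by permuting the raw responses. This is exact under independence, but the null hypothesis allows a nonconstant regression function. We study when the test still holds its asymptotic level. For a real response it does so if the errors are log-concave (strictly so when the number $k$ of neighbors grows), and for symmetric errors log-concavity is necessary. With normal errors, it does so for all Gaussian covariates in a Hilbert space and all Lipschitz regression functions if and only if $k=O((\log n)^2)$. In every response dimension above one, it rejects with probability tending to one in some homoscedastic Gaussian linear models, for each of the halfspace, projection and spatial depths. A version of the test based on projections is valid and consistent in every dimension.

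## 1 Introduction

A depth function ranks the points of $\mathbb R^p$ from the center of a distribution outward, and its upper level sets extend interquantile intervals to several dimensions. The size of such a set is a natural measure of spread (Liu, Parelius and Singh, 1999). Chowdhury and Chaudhuri (2017) brought this idea to regression with a covariate in a metric space. They compute the diameter of a central region from the $k=\lfloor(\log n)^2\rfloor+1$ nearest neighbors of each covariate value. The variance of these diameters is their statistic for heteroscedasticity, and its p-value is obtained by permuting the responses. The regression function is never estimated.

This calibration is exact when the response is independent of the covariate, as it is under the null hypothesis in their simulations. Homoscedasticity does not imply independence, however, and in their data example the covariate matters precisely because it predicts the response. We ask whether the test keeps its level when the regression function is not constant.

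Permutation tests can lose their level when the null hypothesis does not imply exchangeability (Romano, 1990). The usual remedies are to studentize (Chung and Romano, 2013) or, when spreads are compared, to center the data before pooling them (Boos and Brownie, 1989). The effect of heteroscedasticity on permutation tests for the mean is studied in arXiv:2612.29139. Variance based tests of heteroscedasticity with finite dimensional covariates are treated by Dette and Munk (1998), Kotekal and Kundu (2023) and Feng and Song (2026). We know of no earlier result in which a shape constraint on the errors justifies permuting uncentered responses in a test of spread.

The answer depends on the shape of the error density, the number of neighbors and the dimension of the response. In particular, the order $(\log n)^2$, which Chowdhury and Chaudhuri chose for a different reason, is the largest one that is safe for every Gaussian covariate.

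Section 2 describes the test. Section 3 treats real responses, Section 4 treats infinite dimensional covariates, and Section 5 treats multivariate responses. Section 6 contains concluding remarks. The theorems are proved in Section 7, and the supporting lemmas in Appendix A.

## 2 Conditional spread and the permutation test

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ lies in a complete separable metric space $(\mathcal C,d)$ and $Y\in\mathbb R^p$. Write $S(v)=v/\|v\|$, $S(0)=0$, and $H_{u,t}=\{v:\langle u,v\rangle\ge t\}$ for a unit vector $u$. The halfspace, projection and spatial depths $\rho(y)$ of a law $\mu$ are, respectively,
$$\inf_u\mu(H_{u,\langle u,y\rangle}),\qquad \Big[1+\sup_u\frac{|\langle u,y\rangle-\mathrm{med}(u)|}{\mathrm{MAD}(u)}\Big]^{-1},\qquad 1-\|Q_\mu(y)\|.$$
Here $\mathrm{med}(u)$ and $\mathrm{MAD}(u)$ are the median and the median absolute deviation of the projection of $\mu$ on $u$, and $Q_\mu(y)=\int S(y-v)\mu(dv)$.

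Fix $0<r<1$ and put $\tau=(1-r)/2$. The central region of $\mu$ is $\{\rho\ge\alpha(r)\}$, where $\alpha(r)=\sup\{\alpha:\mu\{\rho\ge\alpha\}\ge r\}$. The conditional spread $\Delta(r\mid x)$ is the diameter of this region for the law of $Y$ given $X=x$. The null hypothesis is that it does not depend on $x$.

Let $N_i$ index the $k=k_n$ covariates nearest to $X_i$, including $X_i$. Form the central region of the empirical law of $(Y_j)_{j\in N_i}$, and let $\Delta_{n,i}$ be the largest distance between two of $Y_1,\dots,Y_n$ lying in it. The test statistic is
$$T_n=\frac1n\sum_{i=1}^n\Big(\Delta_{n,i}-\frac1n\sum_{j=1}^n\Delta_{n,j}\Big)^2 .$$
Let $T_n^*$ be the same statistic for $(X_i,Y_{\pi(i)})$, with $\pi$ an independent uniform permutation. The p-value is $\hat p_n=\mathbb P[T_n^*\ge T_n\mid\text{data}]$.

Unless stated otherwise, we work in the model
$$Y=l(X)+G,\qquad G\text{ independent of }X,\tag{2.1}$$
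in which the null hypothesis is true. The test is *valid* if $\limsup_n\mathbb P[\hat p_n\le t]\le t$ for all $0<t<1$. It *fails* if $\hat p_n\stackrel{P}{\to}0$. If $l(X)$ is almost surely constant, the test is valid by exchangeability.

Since $\mathbb E\hat p_n=\mathbb P[T_n^*\ge T_n]$, we have $\hat p_n\stackrel{P}{\to}1$ if $\mathbb P[T_n<T_n^*]\to1$, and $\hat p_n\stackrel{P}{\to}0$ if $\mathbb P[T_n>T_n^*]\to1$. These two conclusions also hold if the p-value uses a strict inequality or finitely many random permutations.

We assume the following throughout.

**(A1)** For every $x$, the distribution function of $d(x,X)$ is continuous. Also, $kr>1$ and $k/n\to0$.

The standard normal distribution function and density are $\Phi$ and $\phi$. The letters $c$ and $C$ denote positive constants.

## 3 Real valued response and log-concave errors

In this section and the next, $p=1$ and the depth is the halfspace or the spatial depth. For both, $\Delta_{n,i}$ is the difference between the order statistics of ranks $k-\lfloor k\tau\rfloor$ and $\lfloor k\tau\rfloor+1$ in $(Y_j)_{j\in N_i}$. We write $R_k(V)$ for this difference in a sample of size $k$ from the law of $V$.

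Let $s_1^2$ be the empirical variance of $(l(X_j))_{j\in N_1}$. We need two more conditions.

**(A2)** $G$ has a density $f$ and distribution function $F$. Both $G$ and $l(X)$ have finite variance.

**(A3)** $k\,\mathbb E s_1^4\to0$.

For fixed $k$, condition (A3) holds for every bounded continuous $l$ on every covariate space, because the neighborhoods shrink (Lemma 7.1). The fourth power reflects the second order effect of the mean on estimates of spread (cf. Wang, Brown, Cai and Levine, 2008).

Before permutation, a neighborhood is nearly a shifted sample from $G$. After permutation, it is a sample from the marginal law of $Y$. So we must compare the sampling variances of the estimated spread under these two laws.

**Theorem 3.1.** *Let $G$ have a log-concave density, and let $Z$ be independent of $G$ with $0<\operatorname{Var}Z<\infty$. For $1\le a<b\le k$, let $R$ and $R'$ be the differences between the $b$th and the $a$th order statistics in samples of size $k$ from $G$ and from $G+Z$. Then $\operatorname{Var}R'>\operatorname{Var}R$.*

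Lewis and Thompson (1981) showed that the quantiles of $G+Z$ are at least as far apart as those of $G$. This makes $R'$ stochastically larger than $R$, but by itself it does not order their variances. The second ingredient in our proof is a dependence property of order statistics that goes back to Tukey (1958).

**Theorem 3.2.** *(a) Let $k$ be fixed, let (A2) and (A3) hold, and let $f$ be log-concave. Then the test is valid. If $l(X)$ is not constant, then $\hat p_n\stackrel{P}{\to}1$.*

*(b) Fix the law of $X$. Let $f$ be symmetric, continuous and positive, with finite variance. The test is valid for all $r$, all fixed $k>1/r$ and all bounded continuous $l$ if and only if $f$ is log-concave.*

For growing $k$, define
$$B(x,y)=\tau(1-\tau)(x^2+y^2)-2\tau^2xy.$$
Let $v(V)$ be the value of $B$ at the reciprocals of the density of $V$ at its $\tau$ and $1-\tau$ quantiles.

**Theorem 3.3.** *Let $k\to\infty$, let (A2) and (A3) hold, and let $f$ be positive and Lipschitz. Then $kT_n\stackrel{P}{\to}v(G)$ and $kT_n^*\stackrel{P}{\to}v(Y)$. Suppose further that $l(X)$ is not constant.*

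*(a) If $\log f$ is strictly concave, then $\hat p_n\stackrel{P}{\to}1$.*

*(b) Let $f$ be symmetric and twice continuously differentiable with $(\log f)''(F^{-1}(\tau))>0$, and let $l$ be bounded. Then the test fails with regression function $\epsilon l$ for all sufficiently small $\epsilon>0$.*

Part (a) covers normal and logistic errors for every $r$. Part (b) covers, for example, Student errors with three degrees of freedom and $r=0.9$.

## 4 Infinite dimensional covariate and the number of neighbors

For a functional covariate, the radius of a neighborhood can tend to zero very slowly. Bounding $s_1$ by a multiple of that radius is then not enough for (A3). For Gaussian covariates, however, a Lipschitz function varies much less over a neighborhood than the radius suggests.

**Theorem 4.1.** *Let $k\to\infty$.*

*(a) If $k=O((\log n)^2)$, then (A3) holds for every nonconstant Gaussian covariate in a separable Hilbert space and every Lipschitz $l$. Hence the test is valid whenever $f$ is positive, Lipschitz and strictly log-concave.*

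*(b) If $k/(\log n)^2$ is unbounded, there are a Gaussian covariate in $\ell_2$ and a bounded Lipschitz $l$ for which, with standard normal errors, $\hat p_n\stackrel{P}{\to}0$ along a subsequence.*

Part (a) places no condition on the covariance operator. It covers the functional linear model with a Brownian covariate, with the value of $k$ used by Chowdhury and Chaudhuri. Its proof adapts the midpoint argument by which Arias-de-Reyna, Ball and Villa (1998) derived concentration of measure in uniformly convex balls.

## 5 Multivariate response

For $p\ge2$, the diameter is a maximum over directions. A regression function can make the marginal central region rounder than the conditional one, so that many directions compete for the maximum. This lowers the variance of the estimated diameter after permutation.

**Theorem 5.1.** *Let $p\ge2$, $k=\lfloor(\log n)^2\rfloor+1$ and $G\sim N(0,\Sigma)$ with $\Sigma$ nonsingular.*

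*(a) Use the halfspace or the projection depth. Suppose that the two largest eigenvalues of $\Sigma$ satisfy $\lambda_1>\lambda_2$, and let $v_1,v_2$ be corresponding unit eigenvectors. For every $r$, the test fails in the model*
$$Y=\sqrt{\lambda_1-\lambda_2}\,Xv_2+G,\qquad X\sim N(0,1).$$

*(b) Use the spatial depth. For every $r$, with at most one exception, there are $\Sigma$ and a matrix $A$ such that the test fails in the model $Y=AX+G$, $X\sim N(0,I_p)$. The exceptional value exceeds $1/2$.*

Part (a) applies to the equicorrelation matrices in the simulations of Chowdhury and Chaudhuri. The proof uses expansions of sample depth contours of the kind found in Nolan (1992) and Zuo (2006). It also uses the standard Hermite expansion method for the variance of a Gaussian maximum (see Chatterjee, 2014).

The defect disappears if the directions are kept separate. Fix unit vectors $u_1,\dots,u_m$. Let $\widetilde T_n$ be the sum of the $m$ statistics of Section 3 for the responses $\langle u_j,Y\rangle$, and calibrate it by permuting the vectors $Y_i$.

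**Theorem 5.2.** *(a) In model (2.1), let each of the $m$ projections satisfy (A2) and (A3). The test based on $\widetilde T_n$ is valid if $k$ is fixed and $G$ has a log-concave density. It is also valid if $k\to\infty$ and each $\langle u_j,G\rangle$ has a positive, Lipschitz, strictly log-concave density.*

*(b) Drop (2.1). Let $k\to\infty$, and let each $\langle u_j,Y\rangle$ have a positive continuous density and finite variance. Suppose that, for some $j$, its conditional distribution function given $X=x$ is continuous, strictly increasing and weakly continuous in $x$. If the distance between its conditional $\tau$ and $1-\tau$ quantiles is not almost surely constant, the p-value tends to zero in probability.*

By Theorem 4.1(a), this test is valid in all the models of Theorem 5.1. For normal conditional laws, the $p(p+1)/2$ directions of $e_i+e_j$, $i\le j$, suffice to detect any variation of the covariance matrix.

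## 6 Concluding remarks

For a real response, log-concavity of the errors can take the place of centering in a permutation test of spread. This remains so for arbitrary Gaussian covariates, up to the order $(\log n)^2$ for the number of neighbors. The protection extends to projections of a multivariate response, but not to the diameter of its central region.

Our results concern a fixed model as $n\to\infty$. They do not give uniformity over regression functions approaching a constant, and they do not say at what sample sizes the failures become visible. We have not decided whether the diameter test is valid for spherical normal errors when $p\ge2$. The univariate results do not cover the projection depth, whose central intervals are centered at the median.

## 7 Proofs and mathematical details

The lemmas stated here are proved in Appendix A. The first three are used throughout.

**Lemma 7.1.** *The radius $h_1=\max_{j\in N_1}d(X_1,X_j)$ tends to zero in probability. Take either $V_j=G_j$ or $V_j=Y_{\pi(j)}$. Then $(V_j)_{j\in N_1}$ is an i.i.d. sample from the law of $G$ or of $Y$, respectively. With probability tending to one, $(V_j)_{j\in N_1}$ and $(V_j)_{j\in N_2}$ coincide with two independent such samples.*

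**Lemma 7.2.** *Let $U_{n,1},\dots,U_{n,n}$ be exchangeable, with empirical variance $S_n^2$. Suppose that $(U_{n,1},U_{n,2})$ converges in law to two independent copies of $U$. Then $\mathbb P[S_n^2>t]\to1$ for every $t<\operatorname{Var}U$. Suppose also that, with probability tending to one, $|U_{n,i}|\le\bar U_{n,i}$ for all $i$, where the $\bar U_{n,i}^2$ are uniformly integrable. Then $S_n^2\stackrel{P}{\to}\operatorname{Var}U$.*

**Lemma 7.3.** *Let $G$ have a positive continuous density $f$ and finite variance. Put $\Delta=F^{-1}(1-\tau)-F^{-1}(\tau)$, and let $k\to\infty$.*

*(a) $\sqrt k(R_k(G)-\Delta)$ converges in law to $N(0,v(G))$, and its fourth moment is bounded for large $k$.*

*(b) Let $f$ be Lipschitz. Add constants $\delta_1,\dots,\delta_k$ with empirical variance $s^2$ to the observations, and let $R_k^\delta$ be the resulting difference of order statistics. Then $k\,\mathbb E(R_k^\delta-R_k(G))^2$ is at most $C(1+ks^4)$ for large $k$, and it tends to zero if $ks^4\to0$.*

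We write $I=f\circ F^{-1}$ on $(0,1)$. It is a standard fact that $I$ is concave if and only if $f$ is log-concave, in which case $I'(F(y))=(\log f)'(y)$ almost everywhere on the support.

**Proof of Theorem 3.1.** Let $H$ be the distribution function of $G+Z$, and set $I(0)=I(1)=0$. By Jensen's inequality, almost everywhere,
$$H'(y)=\mathbb E\,I(F(y-Z))\le I(H(y)).\tag{7.1}$$
So $F^{-1}\circ H$ is 1-Lipschitz on $\{0<H<1\}$, and $\psi(y)=H^{-1}(F(y))-y$ is nondecreasing. This is the result of Lewis and Thompson. The variable $G+\psi(G)$ has the law of $G+Z$, so we may take
$$R'=R+\psi(G_{(b)})-\psi(G_{(a)}).$$

Given $G_{(a)}=y$, the variable $R$ is an order statistic of $k-a$ independent variables with survival function $t\mapsto(1-F(y+t))/(1-F(y))$. This ratio is nonincreasing in $y$, since $1-F$ is log-concave. Hence $\mathbb E[R\mid G_{(a)}]$ is nonincreasing, and $\operatorname{Cov}(R,\psi(G_{(a)}))\le0$. By reflection, $\operatorname{Cov}(R,\psi(G_{(b)}))\ge0$. Therefore
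$$\operatorname{Var}R'\ge\operatorname{Var}R+\operatorname{Var}\big(\psi(G_{(b)})-\psi(G_{(a)})\big).$$

If the last term vanishes, then $\psi(y')-\psi(y)$ has the same value for almost all $y<y'$ in the support of $G$. Considering three points shows that this value is zero. Then $G+Z$ has the law of a translate of $G$, which contradicts $\operatorname{Var}Z>0$. ∎

**Proof of Theorem 3.2.** Let $R_i^0$ be the difference of order statistics computed from $(G_j)_{j\in N_i}$, and let $T_n^0$ be the empirical variance of the $R_i^0$. The empirical standard deviation is a seminorm, so
$$\mathbb E\big(\sqrt{T_n}-\sqrt{T_n^0}\big)^2\le\mathbb E(\Delta_{n,1}-R_1^0)^2.\tag{7.2}$$
For fixed $k$, the right side tends to zero by (A3), since $|\Delta_{n,1}-R_1^0|\le2\sqrt k\,s_1$. Lemmas 7.1 and 7.2 now give
$$T_n\stackrel{P}{\to}\operatorname{Var}R_k(G),\qquad T_n^*\stackrel{P}{\to}\operatorname{Var}R_k(Y).\tag{7.3}$$
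Part (a) and the sufficiency in (b) follow from Theorem 3.1.

For necessity, suppose that $f$ is not log-concave. The continuous function $I$ is then not midpoint concave. So there are $t<t'$ with $I(t)+I(t')>2I(\tau)$, where $\tau=(t+t')/2$. By continuity and symmetry we may take $\tau<1/2$, and we put $r=1-2\tau$.

Write $F^{-1}(t)=y-z$ and $F^{-1}(t')=y+z$, and let $Z=\pm z$ with equal probabilities. Then $y$ is the $\tau$ quantile of $G+Z$, and the density of $G+Z$ there exceeds $I(\tau)$. Both laws are symmetric, so $v(G+Z)<v(G)$. This inequality persists for all laws of $Z$ on $[-z,z]$ that are weakly close to this one.

Fix $x_0$, and let $K$ be the distribution function of $d(x_0,X)$. By (A1), $K(d(x_0,X))$ is uniformly distributed and is a continuous function of $X$. Composing it with a continuous approximation of a step function gives a bounded continuous $l$ with $v(Y)<v(G)$. By Lemma 7.3(a), $\operatorname{Var}R_k(Y)<\operatorname{Var}R_k(G)$ for large $k$. For any such fixed $k$, the test fails by (7.3). ∎

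**Proof of Theorem 3.3.** Apply Lemma 7.3(b) conditionally on the covariates. With (A3), it shows that the right side of (7.2) is $o(1/k)$. The two limits then follow from Lemmas 7.1, 7.2 and 7.3(a).

(a) Put $x=1/I(\tau)$ and $y=1/I(1-\tau)$, and let $x',y'$ be the corresponding numbers for $Y$. Since $I$ is strictly concave, (7.1) is strict at every point, so $x'>x$ and $y'>y$. Concavity and positivity of $I$ also give
$$\frac{\tau}{1-\tau}\le\frac xy\le\frac{1-\tau}{\tau}.$$
These inequalities say exactly that both partial derivatives of $B$ are nonnegative at $(x,y)$. The quadratic form $B$ is positive definite. Hence
$$v(Y)=B(x',y')\ge B(x,y)+B(x'-x,y'-y)>v(G).$$

(b) We may assume $\mathbb El(X)=0$. Put $\sigma^2=\epsilon^2\operatorname{Var}l(X)$. Locally uniformly as $\epsilon\to0$, the distribution function of $Y$ is $F+\sigma^2f'/2+o(\sigma^2)$, and its density is $f+\sigma^2f''/2+o(\sigma^2)$. So a quantile $q$ of $G$ moves by $-\sigma^2f'(q)/(2f(q))+o(\sigma^2)$. The density at the new quantile is
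$$f(q)\{1+\tfrac12\sigma^2(\log f)''(q)+o(\sigma^2)\}.$$
By symmetry, $v(Y)/v(G)=1-\sigma^2(\log f)''(F^{-1}(\tau))+o(\sigma^2)$, which is less than one for small $\epsilon$. ∎

The next lemma is needed for Theorem 4.1. For a Gaussian element $X$ of a separable Hilbert space, put $\varphi_x(t)=-\log\mathbb P[\|X-x\|^2\le t]$.

**Lemma 7.4.** *The function $\varphi_x$ is convex. Let $t<t'$ and $\varphi_x(t)<\infty$, and put $\theta=(\varphi_x(t)-\varphi_x(t'))/(t'-t)$. If $l$ is 1-Lipschitz and $M$ is a median of $l(X)$ given $\|X-x\|^2\le t$, then for $\delta>0$,*
$$\mathbb P\big[\,|l(X)-M|\ge\delta\;\big|\;\|X-x\|^2\le t\,\big]\le4e^{-\theta\delta^2/2}.$$

**Proof of Theorem 4.1.** Let $t_0$ be the squared distance from $X_1$ to the nearest covariate with index outside $N_1$. Given $X_1$ and $t_0$, the other $k-1$ neighbors are independent, with the law of $X$ conditioned on $\|X-X_1\|^2\le t_0$. The probability of this ball has a beta distribution with mean $k/n$.

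*Proof of (a).* We may take $l$ to be 1-Lipschitz. For large $n$, $t_0$ is at most twice the average of $\|X_j-X_1\|^2$ over $j\ne1$. So each moment of $t_0$ is bounded in $n$.

Let $E_n$ be the event that the ball has probability at most $n^{-1/2}$. Markov's inequality gives $\mathbb P[E_n^c]\le kn^{-1/2}$. Let $t_n(x)$ be the least $t$ with $\varphi_x(t)=\frac14\log n$. It tends to zero for $x$ in the support of $X$, and it is at most $(\|x\|+C)^2$. Hence $\mathbb E\,t_n(X)^2\to0$.

On $E_n$, apply Lemma 7.4 with $x=X_1$, $t=t_0$ and $t'=t_n(X_1)$. We have $\theta\ge\log n/(4t_n(X_1))$, and the conditional fourth moment of $l(X)-M$ is at most $C/\theta^2$. Since $|l(X_1)-M|^2\le t_0$,
$$s_1^4\le\frac{2t_0^2}{k^2}+\frac2k\sum_{j\in N_1\setminus\{1\}}(l(X_j)-M)^4.$$
On $E_n^c$ we use $s_1^4\le t_0^2$ and the Cauchy–Schwarz inequality. Together these give
$$k\,\mathbb Es_1^4\le\frac Ck+\frac{Ck}{(\log n)^2}\,\mathbb E\,t_n(X)^2+Ck^{3/2}n^{-1/4}\to0.$$
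Validity follows from Theorem 3.3(a).

*Proof of (b).* Put $\epsilon_j=1/j!$. Let $X=(X^{(0)},W)$ and $W=(W_1,W_2,\dots)$, with independent components
$$X^{(0)}\sim N(0,1),\qquad W_j\sim N(0,\epsilon_jI_{m_j}/m_j),\qquad m_j=\lceil\log n_j\rceil.$$
The sample sizes $n_j$ are chosen successively so that $\epsilon_j\sqrt{k_{n_j}}/m_j\ge j$, subject to one further requirement below. Take $l(X)=\min\{\max\{X^{(0)},0\},1\}$. From now on, $n=n_j$ and $t_*=e^{-5}\epsilon_j$.

Anderson's inequality and the Chernoff bound show that every ball of squared radius $t_*$ has probability at most
$$\mathbb P[\chi^2_{m_j}\le e^{-5}m_j]\le e^{-2m_j}\le n^{-2}.$$
So $t_0\ge t_*$ with probability tending to one.

Write $X_1=(x,w)$, and let $\varphi_w$ be the function of Lemma 7.4 for $W$. We claim that $\varphi_w(t_*/4)\le Cm_j$ with probability tending to one. Split $W-w$ into the blocks before $j$, block $j$, and the blocks after $j$. We bound from below the probability, given $w$, that each part has squared norm at most $t_*/12$.

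- For the first part, this probability is positive and does not involve $n_j$. We require $n_j$ to be so large that it exceeds $e^{-m_j}$ outside a set of $w$ of probability $1/j$.
- For the second part, the Gaussian shift inequality for symmetric sets gives the lower bound $\exp(-m_j\|w_j\|^2/(2\epsilon_j))\,\mathbb P[\chi_1^2\le e^{-5}/12]^{m_j}$. Here $\|w_j\|^2/\epsilon_j\stackrel{P}{\to}1$.
- For the third part, the probability tends to one in probability, since $\sum_{i>j}\epsilon_i=o(\epsilon_j)$.

This proves the claim. The function $\varphi_w$ is convex, nonincreasing and nonnegative. It is therefore Lipschitz on $[t_*/2,\infty)$ with a constant $\theta_j=Cm_j/\epsilon_j$, where we may assume $1/\theta_j\le t_*/2$.

Suppose that $0<x<1$. The first coordinate $x+v$ of a neighbor has conditional density proportional to
$$\phi(x+v)\exp\{-\varphi_w(t_0-v^2)\}.$$
This function is at most $Ce^{-\varphi_w(t_0)}$ everywhere, and at least $ce^{-\varphi_w(t_0)}$ for $v^2\le1/\theta_j$. So the density is bounded by $C\sqrt{\theta_j}$. The first coordinates of two neighbors thus differ by at least $c/\sqrt{\theta_j}$ with probability at least $1/2$.

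Since $h_1\stackrel{P}{\to}0$, all the first coordinates lie in $(0,1)$ with probability tending to one. Grouping the neighbors in pairs gives $s_1^2\ge c/\theta_j$ with probability tending to one. By the choice of $n_j$, it follows that $\sqrt k\,s_1^2\to\infty$ in probability on $\{0<x<1\}$.

Subtract the local average of $l$ from the responses in $N_1$. Given the covariates, their average distribution function at $y$ is
$$\Phi(y)-\tfrac12s_1^2\,y\phi(y)+O(s_1^2h_1).$$
Let $q=\Phi^{-1}(1-\tau)$. At $y=q(1+s_1^2/4)$, this equals $1-\tau-(q\phi(q)/4+o_P(1))s_1^2$. The empirical distribution function at this point differs from its conditional mean by $O_P(k^{-1/2})$. So the upper order statistic exceeds $y$ with probability tending to one, and likewise the lower one is below $-y$.

Thus $\sqrt k(\Delta_{n,1}-2q)\to\infty$ in probability on $\{0<x<1\}$. On $\{x<0\}$, the function $l$ vanishes on the neighborhood with probability tending to one, so the same quantity is $O_P(1)$. Each case accounts for a positive limiting fraction of the indices. Exchangeability and Markov's inequality give $kT_n\stackrel{P}{\to}\infty$. On the other hand, $kT_n^*\stackrel{P}{\to}v(Y)<\infty$ by Lemmas 7.1, 7.2 and 7.3(a). ∎

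The proof of Theorem 5.1 needs some notation. Let $\mu=N(0,\Sigma)$ with $p\ge2$. For the spatial depth, take $\Sigma$ close to $I_p$. Let $D$ be the central region, $\Gamma$ its boundary, $\Delta$ its diameter, and $\alpha=\alpha(r)$.

For $\Sigma=I_p$ and $\|y\|=t$, the three depths are $1-\Phi(t)$, $z/(z+t)$ and $1-L'(t)$. Here $z=\Phi^{-1}(3/4)$ and $L(t)=\mathbb E\|y-G\|$, so that $L''>0$. The first two depths are affine invariant. The third is continuous in $\Sigma$ uniformly in $y$, and smooth in $(\Sigma,y)$ for $y\ne0$. In all three cases, therefore:

- $\Gamma$ is smooth and meets each ray from the origin once;
- $\gamma(b)=-\langle\nabla\rho(b),b\rangle$ is positive on $\Gamma$;
- $|\rho-\alpha|$ is bounded away from zero outside any neighborhood of $\Gamma$.

In the coordinates $y=(1+s/\sqrt k)b$, with $b\in\Gamma$, the measure $\sqrt k\,\mu$ converges on bounded ranges of $s$ to $\omega(db)\,ds$, for a finite positive measure $\omega$ on $\Gamma$.

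Let $\mathcal A$ be the VC class consisting of the closed halfspaces and the dilates $tD$, $t>0$. Let $\mathbb G$ be the $\mu$-Brownian bridge, and put $\kappa(\nu)=\sup_{\mathcal A}|\nu-\mu|$. Rotational symmetry gives, for every law $\nu$,
$$Q_\nu(y)=-c_p\int u\,\nu(H_{u,\langle u,y\rangle})\,du,\tag{7.4}$$
where the integral is over the unit sphere and $c_p>0$.

For a bounded function $g$ on $\mathcal A$, measurable in the parameters of the sets, define for the three depths, respectively,
$$W_g(tu)=g(H_{u,t}),$$
$$W_g(tu)=\frac1{(z+t)^2}\Big\{z\,\frac{g(H_{u,0})}{\phi(0)}+t\,\frac{g(H_{u,z})+g(H_{-u,z})}{2\phi(z)}\Big\},$$
$$W_g(y)=c_p\int\langle S(Q_\mu(y)),u\rangle\,g(H_{u,\langle u,y\rangle})\,du.$$
The first two formulas are for $\Sigma=I_p$, and are carried to general $\Sigma$ by the map $\Sigma^{1/2}$. On $\Gamma$, put $\xi_g=(W_g-\beta_g)/\gamma$, with the constant $\beta_g$ determined by $g(D)+\int\xi_g\,d\omega=0$. Finally, put
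$$J(g)=\max\big\{\langle S(b-b'),\,\xi_g(b)b-\xi_g(b')b'\rangle:\ b,b'\in\Gamma,\ \|b-b'\|=\Delta\big\}.$$
The map $J$ is Lipschitz for the supremum norm.

Call a set $P$ *$\eta$-dense* if every point of $2D$ is within $\eta$ of it. Let $\Delta(\nu,P)$ be the diameter of the part of $P$ lying in the central region of $\nu$.

**Lemma 7.5.** *(a) If $\nu$ is an empirical law, $P$ is $\eta$-dense and $\kappa(\nu)+\eta$ is sufficiently small, then $|\Delta(\nu,P)-\Delta|\le C(\kappa(\nu)+\eta)$.*

*(b) Let $\mu_k$ be the empirical law of $k$ independent observations from $\mu$. Obtain $\nu_k$ by moving each observation by at most $\eta_k=o_P(k^{-1/2})$, and let $P_k$ be $\eta_k$-dense. Then*
$$\sqrt k\,(\Delta(\nu_k,P_k)-\Delta)=J\big(\sqrt k(\mu_k-\mu)\big)+o_P(1).$$

**Lemma 7.6.** *Let $\zeta$ be a continuous centered Gaussian process on a compact metric space, with constant variance $\sigma^2$. If some increment $\zeta(u)-\zeta(u')$ has positive variance, then $\operatorname{Var}(\max\zeta)<\sigma^2$.*

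**Proof of Theorem 5.1.** Write $V(\Sigma)=\operatorname{Var}J(\mathbb G)$, and let $\Sigma_Y$ be the marginal covariance matrix of $Y$. We first show that the test fails if $V(\Sigma_Y)<V(\Sigma)$.

With probability tending to one, every point of any fixed ball is within $n^{-1/(2p)}$ of a response. Also, $h_1=O_P((k/n)^{1/p})$. Both distances are $o_P(k^{-1/2})$. After translating the responses by $-l(X_i)$, Lemma 7.5(b) applies to $\Delta_{n,i}$ for $i=1,2$. Donsker's theorem and Lemmas 7.1 and 7.2 give $kT_n\ge V(\Sigma)-o_P(1)$.

The same argument applies to the permuted sample with $\mu=N(0,\Sigma_Y)$. There, the empirical law of each neighborhood satisfies $\mathbb P[\sqrt k\,\kappa>t]\le Ce^{-t^2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.9). Since $k/\log n\to\infty$, Lemma 7.5(a) holds for all $n$ neighborhoods with probability tending to one. This provides the domination required in Lemma 7.2. So $kT_n^*\stackrel{P}{\to}V(\Sigma_Y)$, which proves the assertion.

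For $\Sigma=I_p$, the region $D$ is a ball, say of radius $t_r$. Define
$$\zeta(u)=t_r\{\xi_{\mathbb G}(t_ru)+\xi_{\mathbb G}(-t_ru)\},\qquad\|u\|=1.$$
This is a continuous centered Gaussian process. By rotational invariance, it has constant variance $\sigma^2$. Its increment $\zeta(u)-\zeta(u')$ is a nonzero multiple of $\int(g_u-g_{u'})\,d\mathbb G$, where for the three depths $g_u(y)$ is
$$\mathbb I(|\langle u,y\rangle|\ge t_r),\qquad\mathbb I(|\langle u,y\rangle|\ge z),\qquad\langle u,S(t_ru-y)+S(t_ru+y)\rangle.$$
For $u'\ne\pm u$, the difference $g_u-g_{u'}$ is not almost everywhere constant. In the third case, this is because $g_u$ has irremovable discontinuities exactly at $\pm t_ru$. So Lemma 7.6 applies on the sphere and on each great circle.

*Proof of (a).* The region $D$ is an ellipsoid, and its diameters lie in the top eigenspace of the covariance matrix. By affine invariance, $J(\mathbb G)$ has the law of $\sqrt{\lambda_1}\max\zeta(u)$, the maximum being over unit vectors in that eigenspace. For $\Sigma$, these vectors are $\pm v_1$, and $\zeta$ is even. Hence $V(\Sigma)=\lambda_1\sigma^2$. The matrix $\Sigma_Y$ has the same top eigenvalue, with eigenspace spanned by $v_1$ and $v_2$. Lemma 7.6 gives $V(\Sigma_Y)<\lambda_1\sigma^2$.

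*Proof of (b).* Take $\Sigma_\epsilon=I_p+\epsilon e_1e_1^t$, and choose $A$ so that $\Sigma_Y=(1+|\epsilon|)I_p$. Then $V(\Sigma_Y)=(1+|\epsilon|)\operatorname{Var}(\max\zeta)$, with the maximum over the sphere. It suffices to show that $V(\Sigma_\epsilon)\to\sigma^2$ as $\epsilon\to0$ from one side.

The function $Q_\mu$ is the gradient of $\mathbb E\|y-G\|$. The heat equation therefore gives, for $t$ near $t_r$,
$$\|Q_\mu(tu)\|=L'(t)+\frac\epsilon2\,\frac{\partial}{\partial t}\Big\{\frac{L'(t)}t+\langle u,e_1\rangle^2\,t\Big(\frac{L'(t)}t\Big)'\Big\}+O(\epsilon^2).$$
So $\Gamma$ has the even radial function $t_r+\epsilon(a_0+a_1\langle u,e_1\rangle^2)+O(\epsilon^2)$. Here $a_1\ne0$ provided that $(t(L'/t)')'$ does not vanish at $t_r$. In that case, choose the sign of $\epsilon$ so that $\epsilon a_1>0$. The directions of all diameters of $D$ then tend to $\pm e_1$.

Realize the bridges for all $\Sigma_\epsilon$ from the bridge for $I_p$ by a linear change of variables. That bridge is uniformly continuous on the halfspaces and has a square integrable supremum. Moreover, $D$, $\gamma$ and $\omega$ depend continuously on $\epsilon$. So $\xi_{\mathbb G}$, as a function of direction, converges in mean square for the supremum norm. It follows that $J(\mathbb G)\to\zeta(e_1)$ in mean square, as required.

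It remains to locate the zeros of $(t(L'/t)')'$. Using $\|v\|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-a^2\|v\|^2/2}da$ and a Gaussian integration, we get
$$\frac{L'(t)}t=\frac1{\sqrt{2\pi}}\int_0^1s^{-1/2}(1-s)^{(p-1)/2}e^{-st^2/2}\,ds.$$
With $x=t^2/2$, a zero occurs exactly when the density proportional to
$$v^{1/2}e^{-v}(1-v/x)_+^{(p-1)/2},\qquad v>0,$$
has mean one. By the likelihood ratio order, this mean is strictly increasing in $x$, so there is at most one zero. Since $(1-v/x)_+e^{v/x}$ is nonincreasing in $v$, comparison with a gamma density shows that the mean is less than $\frac32\{1+(p-1)/(2x)\}^{-1}$. Hence there is no zero with $t^2\le2(p-1)$. For $r\le1/2$, the number $t_r^2$ is at most the median of $\chi_p^2$, which is less than $p\le2(p-1)$. ∎

**Proof of Theorem 5.2.** (a) If every $\langle u_j,l(X)\rangle$ is constant, the vector of projections is independent of $X$, and the test is valid by exchangeability. Otherwise, apply (7.3) and Theorem 3.1, or Theorem 3.3, to each projection. Projections of a log-concave density are log-concave by Prékopa's theorem. In each direction, the limit after permutation is at least the limit before it, and it is strictly larger in at least one direction. So the p-value tends to one.

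(b) Lemmas 7.1, 7.2 and 7.3(a), which do not use (2.1) for the permuted sample, show that the permuted statistic is $O_P(1/k)$. Now consider the specified direction. Given the covariates, the empirical distribution function on $N_1$ has variance at most $1/k$ at each point. Its mean converges in probability to the conditional distribution function at $X_1$, since $h_1\stackrel{P}{\to}0$. Thus the estimated spreads at $X_1$ and $X_2$ converge to the true ones, which are independent and nondegenerate. By Lemma 7.2, $\widetilde T_n$ is bounded away from zero with probability tending to one. ∎

## A Additional mathematical details

**Proof of Lemma 7.1.** By separability, $X_1$ lies almost surely in the support of $X$. Each ball around it contains a positive limiting fraction of the covariates, and $k/n\to0$. So $h_1\stackrel{P}{\to}0$. With $h_2$ the radius at $X_2$,
$$\mathbb P[N_1\cap N_2\ne\emptyset]\le\mathbb P[d(X_1,X_2)\le h_1+h_2]\to0.$$
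When the two sets meet, replace $N_2$ by the first $k$ indices outside $N_1$. We then have $2k$ distinct indices determined by the covariates. The corresponding $G_j$ are i.i.d. Given the data, the corresponding $Y_{\pi(j)}$ form an ordered sample without replacement from $Y_1,\dots,Y_n$. Unconditionally, they therefore have the law of $(Y_1,\dots,Y_{2k})$. ∎

**Proof of Lemma 7.2.** For bounded continuous $g$, computing the first two moments shows that $n^{-1}\sum_i g(U_{n,i})\to\mathbb Eg(U)$ in mean square. So the empirical variance of the variables truncated at $\pm M$ converges to the variance of the truncated $U$. Truncation is 1-Lipschitz and cannot increase an empirical variance. Letting $M\to\infty$ gives the first assertion.

Under the additional hypothesis, truncation changes $S_n$ by at most $\{n^{-1}\sum_i\bar U_{n,i}^2\,\mathbb I(\bar U_{n,i}>M)\}^{1/2}$, with probability tending to one. This is uniformly small in mean square for large $M$. ∎

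**Proof of Lemma 7.3.** We treat both parts together, with $\delta_j=0$ in part (a). By translation invariance we may assume $\sum_j\delta_j=0$. Let $\hat q$ be either of the two order statistics of the $G_j+\delta_j$, and let $q$ be the corresponding quantile of $G$.

By Taylor's formula, the average distribution function of the $G_j+\delta_j$ is uniformly within $Cs^2$ of $F$. For $t$ in any fixed bounded interval, Hoeffding's inequality gives
$$\mathbb P[|\hat q-q|>t]\le2\exp\{-2k(ct-Cs^2-1/k)_+^2\}.$$
At most $k\tau/2$ of the $|\delta_j|$ exceed $s\sqrt{2/\tau}$. So if $|\hat q|>t+s\sqrt{2/\tau}$, then at least $k\tau/2$ of the $|G_j|$ exceed $t$. For $t$ above a constant, this has probability at most
$$2^k(\mathbb EG^2/t^2)^{k\tau/2}\le t^{-k\tau/2}.$$
Integrate both bounds if $s\le1$, and the second alone if $s>1$. For large $k$, we obtain
$$\mathbb E(\hat q-q)^4\le C(k^{-2}+s^8).\tag{A.1}$$

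Now let $ks^4\to0$. We follow the argument of Ghosh (1971). Let $F_k$ and $F_k^\delta$ be the empirical distribution functions of the $G_j$ and the $G_j+\delta_j$. For fixed $t$, the variable $\sqrt k\{F_k^\delta(q+t/\sqrt k)-F_k(q)\}$ has mean tending to $tf(q)$ and variance $O(k^{-1/2}+s)$. Since $F_k^\delta$ is monotone, it follows that
$$\sqrt k(\hat q-q)=\sqrt k\,\{F(q)-F_k(q)\}/f(q)+o_P(1).$$
The leading term does not involve the $\delta_j$. The central limit theorem and (A.1) give both parts. ∎

**Proof of Lemma 7.4.** A Gaussian law $P$ is log-concave (Borell, 1974). That is, $P(E)\ge P(A)^\lambda P(A')^{1-\lambda}$ for $0<\lambda<1$ and Borel sets with $\lambda A+(1-\lambda)A'\subseteq E$. Applying this to concentric balls, and using the convexity of the squared norm, shows that $\varphi_x$ is convex.

Let $A$ and $A'$ be the parts of the ball of squared radius $t$ on which $l\le M$ and $l\ge M+\delta$. Points $a\in A$ and $a'\in A'$ are at distance at least $\delta$. The parallelogram identity gives
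$$\big\|\tfrac12(a+a')-x\big\|^2\le t-\delta^2/4.$$
By log-concavity of $P$ and convexity of $\varphi_x$,
$$P(A)P(A')\le e^{-2\varphi_x(t-\delta^2/4)}\le e^{-2\varphi_x(t)}e^{-\theta\delta^2/2}.$$
The set $A$ has conditional probability at least $1/2$, so $A'$ has conditional probability at most $2e^{-\theta\delta^2/2}$. The same argument applies to $-l$. ∎

**Proof of Lemma 7.5.** (a) Write $\rho_\nu$ for the depth of $\nu$. For small $\kappa=\kappa(\nu)$,
$$\sup_y|\rho_\nu(y)-\rho(y)|\le C\kappa.\tag{A.2}$$
This is immediate for the halfspace depth, and it follows from (7.4) for the spatial depth. For the projection depth, all the medians and median absolute deviations change by $O(\kappa)$. So $1/\rho(y)$ changes by a factor $1+O(\kappa)$, uniformly in $y$.

For small $t>0$, the set $\{\rho\ge\alpha-t\}$ lies between $(1+ct)D$ and $(1+Ct)D$. The set $\{\rho\ge\alpha+t\}$ lies between $(1-Ct)D$ and $(1-ct)D$. Also, $\mu(tD)$ has a positive derivative at $t=1$, where it equals $r$. These facts and (A.2) show that the level of the central region of $\nu$ is $\alpha+O(\kappa)$. So that region lies between $(1-C\kappa)D$ and $(1+C\kappa)D$. The gauge function of $D$ is Lipschitz, so intersecting with $P$ leaves a diameter of at least $(1-C\kappa)\Delta-C\eta$. This proves (a).

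(b) The process $\sqrt k(\mu_k-\mu)$ converges weakly on $\mathcal A$ to $\mathbb G$. In the coordinates $(b,s)$, the measure $\sqrt k\,\mu_k$ converges vaguely in probability to $\omega(db)\,ds$. Indeed, the integral of a continuous function with compact support has the right limiting mean and variance $O(k^{-1/2})$.

By the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1), it suffices to consider deterministic sequences with the following properties. The vague convergence holds, $\sqrt k\,\eta_k\to0$, and $\sqrt k(\mu_k-\mu)\to g$ uniformly, where $g$ is uniformly continuous for the pseudometric $\mu(A\triangle A')$. We must show that $\sqrt k(\Delta(\nu_k,P_k)-\Delta)\to J(g)$.

The two convergence properties pass to $\nu_k$. The coordinates $(b,s)$ of a point near $\Gamma$ change by $o(1)$. For $A\in\mathcal A$, the number $\nu_k(A)$ lies between the $\mu_k$-measures of two sets in $\mathcal A\cup\{\emptyset\}$ that differ from $A$ by $\mu$-measure $O(\eta_k)$.

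Next, $\sqrt k(\rho_{\nu_k}-\rho)\to W_g$ uniformly near $\Gamma$, and $W_g$ is continuous there. For the spatial depth, this follows from (7.4) by differentiating the norm. For the other two, take $\Sigma=I_p$. Inverting the projected distribution functions gives, uniformly in $u$,
$$\sqrt k\,\mathrm{med}(u)\to\frac{g(H_{u,0})}{\phi(0)},\qquad\sqrt k\,(\mathrm{MAD}(u)-z)\to\frac{g(H_{u,z})+g(H_{-u,z})}{2\phi(z)}.$$
In each of the two definitions, the function of $u$ being optimized thus equals its population version plus $k^{-1/2}$ times a continuous function, up to a uniform $o(k^{-1/2})$. The population optimum is attained only at $u=S(y)$, or at the equivalent pair $\pm S(y)$ for the projection depth. By compactness, approximate optimizers converge to these directions uniformly for $y$ near $\Gamma$. Evaluating the perturbation there gives $W_g$.

Consequently, uniformly for $b\in\Gamma$ and bounded $s$,
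$$\sqrt k\,\big\{\rho_{\nu_k}\big((1+s/\sqrt k)b\big)-\alpha\big\}\to W_g(b)-\gamma(b)s.$$
Fix $\beta\in\mathbb R$ and $\epsilon>0$, and put $\xi=(W_g-\beta)/\gamma$. For large $k$, the set $\{\rho_{\nu_k}\ge\alpha+\beta/\sqrt k\}$ contains all points with $s\le\xi(b)-\epsilon$ and none with $s\ge\xi(b)+\epsilon$. Here (A.2) takes care of large $|s|$. By the vague convergence, its $\nu_k$-measure is
$$r+k^{-1/2}\Big\{g(D)+\int\xi\,d\omega+o(1)\Big\}.$$

The limit of the expression in braces is strictly decreasing in $\beta$ and vanishes at $\beta_g$. So the central region of $\nu_k$ has level $\alpha+(\beta_g+o(1))/\sqrt k$, and it satisfies the same inclusions with $\xi=\xi_g$. Every point with $s=\xi_g(b)-2\epsilon$ is then within $\eta_k$ of a point of $P_k$ in the region. Therefore
$$\Delta(\nu_k,P_k)=\max_{b,b'\in\Gamma}\big\|b-b'+k^{-1/2}\{\xi_g(b)b-\xi_g(b')b'\}\big\|+o(k^{-1/2}).$$
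The maximizing pairs accumulate on the pairs with $\|b-b'\|=\Delta$. Expanding the norm gives $\Delta+k^{-1/2}J(g)+o(k^{-1/2})$. ∎

**Proof of Lemma 7.6.** Suppose first that the index set is finite. Then $\max\zeta=M(Z)$, where $Z$ is a standard normal vector and $M$ is a maximum of linear forms of norm $\sigma$. Let $M_j$ be the Hermite component of $M$ of degree $j$. We have $\sum_jj\,\mathbb EM_j^2=\mathbb E\|\nabla M\|^2=\sigma^2$. The even part of $M$ is $(\max\zeta-\min\zeta)/2$. Hence
$$\operatorname{Var}(\max\zeta)\le\sigma^2-\sum_{j\ge2}\mathbb EM_j^2\le\sigma^2-\tfrac14\operatorname{Var}(\max\zeta-\min\zeta).$$
The outer inequality passes to a compact index set by dominated convergence along increasing finite sets with dense union. Finally, $\max\zeta-\min\zeta\ge|\zeta(u)-\zeta(u')|$ is unbounded, so its variance is positive. ∎
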